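# A Critical Discount Factor for Policy Evaluation with a Single Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

REG-LSTD, the policy evaluation step of regularized policy iteration, uses two regularizers. Kernel LSTD keeps only the one in the projection step. Kernel LSTD is minimax optimal on-policy, and its finite-dimensional version is consistent off-policy when the function space is closed under the Bellman operator. We ask whether closedness also makes the second regularizer unnecessary in a nonparametric space. For the Sobolev space of order $s$ on the $d$-dimensional torus with uniform sampling, the answer is decided by an explicit critical discount factor. It equals $0.877\ldots$ for cubic splines and is less than $8/d$ for $d\ge3$. Below it, one regularizer gives the supremum-norm rate of regression for arbitrary dynamics. Above it, we construct a problem satisfying realizability, closedness and concentrability on which no choice of the regularization coefficient, even an oracle choice, gives a polynomial rate. With the usual choices, the error grows exponentially in a power of the sample size. With two regularizers, the same problem is solved at the minimax rate.

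**Keywords:** reinforcement learning, off-policy evaluation, regularization, least-squares temporal difference learning, smoothing splines

## 1. Introduction

We study regularized least-squares temporal difference (LSTD) learning with a nonparametric function space. The REG-LSTD algorithm of Farahmand et al. (2016) solves two nested problems. The inner one projects the empirical Bellman image of a candidate $Q$ onto the function space, and the outer one brings $Q$ close to that projection. Each problem has its own regularizer. The algorithm attains the minimax rate off-policy, provided that the Bellman operator increases the smoothness norm by at most a constant factor. This is a quantitative form of the condition now called Bellman completeness.

Section 4.1 of that paper argues that both regularizers are needed. For the outer one, the argument is that the unregularized outer problem has spiky minimizers. That problem, however, also has a distinguished minimizer to which the argument does not apply: the *fixed point* of the regularized projection. This is the solution computed by kernel LSTD (Taylor and Parr, 2009; Duan et al., 2021), and it is the limit of regularized fitted iteration (Farahmand et al., 2009) for a fixed policy whenever that iteration converges. Kolter and Ng (2009) use its $l_1$ analogue.

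There are two reasons to expect the fixed point to work. On-policy, it is minimax optimal (Duan et al., 2021). Off-policy, completeness and coverage make it consistent in every finite-dimensional space. We therefore ask whether the assumptions that make two regularizers sufficient already make one sufficient.

### 1.1 Contributions

We show that the answer changes at a discount factor $\gamma^*$ that depends only on the function space (Section 3.2). For $\gamma<\gamma^*$, the fixed point converges at a polynomial rate whatever the dynamics are (Theorem 4). This direction combines ideas of Gordon (1995) and Silverman (1984).

Our main contribution is the converse (Theorem 5). For every $\gamma>\gamma^*$ there is one problem, independent of the sample size, that satisfies realizability, completeness and concentrability and on which the fixed point fails for all regularization coefficients simultaneously. To our knowledge, this is the first counterexample to LSTD under these three conditions. Section 4.4 compares it with earlier work.

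## 2. Background and Notation

### 2.1 The Policy Evaluation Problem

We fix a policy $\pi$ and suppress the action, so that the problem is a Markov reward process, or an MDP with one action. The state space is the torus $\mathcal X=(\mathbb R/\mathbb Z)^d$, with uniform distribution $\nu$. The transition kernel is $P$, the expected reward is $r$, and the discount factor is $\gamma\in[0,1)$. The value function $Q^\pi$ is the bounded fixed point of $T^\pi Q=r+\gamma PQ$.

The data are transitions $(X_i,R_i,X_i')$, $i=1,\dots,n$. We write $\nu_n$ for the empirical distribution of the $X_i$, and $\|\cdot\|_\nu$ and $\|\cdot\|_n$ for the norms of $L_2(\nu)$ and $L_2(\nu_n)$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 Norms and Function Spaces

Let $s>d/2$ be an integer and let $W=W^{s,2}(\mathcal X)$. The regularizer is the smoothing spline pseudo-norm $J(f)=\|(-\Delta)^{s/2}f\|_\nu$, with bilinear form $\langle\cdot,\cdot\rangle_J$. To a coefficient $\lambda>0$ we always associate the *bandwidth* $b=\lambda^{1/(2s)}$.

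The inner product $\langle f,g\rangle_*=\nu_n(fg)+\lambda\langle f,g\rangle_J$ makes $W$ a reproducing kernel Hilbert space. Denote its kernel by $\hat G$. For $y\in\mathbb R^n$, let $S_\lambda y$ minimize $\frac1n\sum_i(f(X_i)-y_i)^2+\lambda J^2(f)$ over $W$. Then

$$S_\lambda y=\frac1n\sum_{i=1}^n y_i\,\hat G(\cdot,X_i),\qquad \sqrt\lambda\,J(S_\lambda y)\le\|y\|_\infty. \tag{1}$$

The inequality follows by comparison with $f=0$. For a function $f$, we write $S_\lambda f$ for $S_\lambda(f(X_i))_{i\le n}$.

## 3. Regularized Policy Evaluation Algorithms

REG-LSTD is defined by

$$\hat h_n(Q)=S_\lambda\big(R_i+\gamma Q(X_i')\big)_{i\le n},\qquad \hat Q\in\operatorname*{argmin}_{Q\in W}\ \|Q-\hat h_n(Q)\|_n^2+\lambda_QJ^2(Q). \tag{2}$$

### 3.1 Removing the Second Regularizer

**Definition 1 (LSTD Fixed Points)** *Let $\mathrm{Fix}_\lambda=\{Q\in W: Q=\hat h_n(Q)\}$.*

Every element of $\mathrm{Fix}_\lambda$ solves (2) with $\lambda_Q=0$. Fixed points are characterized by the normal equations

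$$\frac1n\sum_{i=1}^n v(X_i)\big[Q(X_i)-R_i-\gamma Q(X_i')\big]+\lambda\langle Q,v\rangle_J=0\qquad(v\in W). \tag{3}$$

Equivalently, $Q=S_\lambda y$, where the vector $y_i=R_i+\gamma Q(X_i')$ solves

$$B_\lambda y=R,\qquad (B_\lambda y)_i=y_i-\gamma(S_\lambda y)(X_i'). \tag{4}$$

The $n\times n$ matrix $B_\lambda$ is rational in $\lambda$ and tends to the invertible matrix $I-\gamma\mathbf 1\mathbf 1^\top/n$ as $\lambda\to\infty$. So there is exactly one fixed point for all but finitely many $\lambda$.

### 3.2 The Critical Discount Factor

**Definition 2 (Critical Discount Factor)** *Let*

$$G(x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{i\xi\cdot x}}{1+|\xi|^{2s}}\,d\xi,\qquad \gamma^*=\gamma^*_{s,d}=\Big(\int_{\mathbb R^d}|G(x)|\,dx\Big)^{-1}.$$

The function $G$ is the equivalent kernel of the smoothing spline. It is radial and continuous, decays exponentially (Appendix A), and has integral one. Its moments of orders $1,\dots,2s-1$ vanish.

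**Proposition 3** *We have $\gamma^*_{1,1}=1$, and $\gamma^*_{s,d}<1$ in all other cases. Moreover,*

$$\gamma^*_{2,1}=\Big(1+\frac{\sqrt2\,e^{-3\pi/4}}{1-e^{-\pi}}\Big)^{-1}=0.877\ldots,\qquad \gamma^*_{s,d}\le\frac4s<\frac8d\quad(d\ge3).$$

**Proof** For $s=d=1$, $G(x)=e^{-|x|}/2$. In all other cases $s\ge2$, so $\int|x|^2G=0$ and $G$ takes negative values.

For $s=2$ and $d=1$, $G(x)=\frac12e^{-|x|/\sqrt2}\sin(|x|/\sqrt2+\pi/4)$. Thus $\int|G|$ is the total variation of $e^{-t}\cos t$ on $[0,\infty)$. Summing over its extrema at $t=3\pi/4+j\pi$ gives the formula.

For $d\ge3$, write $(1+t^{2s})^{-1}=\int G(x)\phi(t|x|)\,dx$, where $\phi$ is the characteristic function of one coordinate of a uniform point on the unit sphere. This coordinate has a symmetric unimodal density, so $\phi$ is a mixture of functions $\sin(at)/(at)$. Hence $|t\phi'(t)|\le2$. Differentiating at $t=1$ gives $s/2\le2\int|G|$. ∎

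## 4. Theoretical Analysis

We use the following assumptions. Each result states which ones it needs.

**Assumption B1 (Sampling)** The transitions are i.i.d., $X_i\sim\nu$, and $|R_i|\le1$.

The distribution $\nu$ need not be stationary for $P$, so the sampling is off-policy.

**Assumption B2 (Realizability)** $Q^\pi\in W$.

**Assumption B3 (Expansion of Smoothness)** There are finite $L_R,L_P$ such that $T^\pi Q\in W$ and $J(T^\pi Q)\le L_R+\gamma L_PJ(Q)$ for all $Q\in W$.

These are Assumptions A6 and A7 of Farahmand et al. (2016) for the space $W$.

**Assumption B4 (Concentrability)** There is a finite $C$ such that $\nu P^t\le C(t+1)^{d+1}\nu$ for all $t\ge0$.

Polynomial growth makes the usual discounted concentrability coefficients finite, including those defined by the supremum norm. By Jensen's inequality, B4 gives $\|P^tf\|_\nu^2\le C(t+1)^{d+1}\|f\|_\nu^2$. Since $Q-T^\pi Q=(I-\gamma P)(Q-Q^\pi)$, the Bellman error and the value error are then equivalent:

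$$c\,\|Q-Q^\pi\|_\nu\le\|Q-T^\pi Q\|_\nu\le C\,\|Q-Q^\pi\|_\nu. \tag{5}$$

Two bandwidths appear in the results:

$$\underline b_n=\big((\log n)^3/n\big)^{1/d},\qquad \bar b_n=(\log n)^{-4}.$$

We also write $G_b(x)=\sum_{j\in\mathbb Z^d}b^{-d}G((x+j)/b)$.

### 4.1 Below the Critical Discount Factor

**Theorem 4** *Let $\gamma<\gamma^*$, let B1 hold, and let $Q^\pi$ be continuous. For any deterministic bandwidths $b\in[\underline b_n,1]$, with high probability $\mathrm{Fix}_\lambda$ has exactly one element $Q$, and*

$$\|Q-Q^\pi\|_\infty\le C\Big(\|Q^\pi-G_b*Q^\pi\|_\infty+\sqrt{\frac{\log n}{nb^d}}\Big),$$

*where $C$ depends only on $s,d,\gamma$. The first term is $O(b^{s-d/2})$ under B2, and $O(b^s)$ if $Q^\pi\in C^s$.*

The proof is in Appendix B. Realizability alone therefore gives a polynomial rate. For $Q^\pi\in C^s$, the best bandwidth gives $(\log n/n)^{s/(2s+d)}$, the minimax supremum-norm rate for regression (Stone, 1982).

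### 4.2 Above the Critical Discount Factor

The next theorem is our main result.

**Theorem 5** *Let $\gamma^*<\gamma<1$. There is a Markov reward process that satisfies B1–B4, has $Q^\pi\in C^\infty$, and has the following property for some $c>0$. With high probability, simultaneously for all $\lambda>0$ and all $Q\in\mathrm{Fix}_\lambda$,*

$$\|Q-T^\pi Q\|_\nu\ge c\,(\log n)^{-8s},$$

*and*

$$\|Q-T^\pi Q\|_\nu\ge\exp(b^{-1/3})\qquad\text{whenever }\ \underline b_n\le b\le\bar b_n.$$

The statement is uniform in $\lambda$, so it applies to every model selection procedure, including one that knows $Q^\pi$. At the standard choice $\lambda=n^{-2s/(2s+d)}$, the error is at least $\exp(n^{1/(6s+3d)})$.

Constraining the projection to functions bounded by $Q_{\max}=1/(1-\gamma)$ does not restore uniform consistency in this range of bandwidths. A constrained fixed point with $\|Q\|_\infty<Q_{\max}$ would belong to $\mathrm{Fix}_\lambda$, which the theorem excludes. So every constrained fixed point attains the bound, while $\|Q^\pi\|_\infty\le Q_{\max}/2$ in our example.

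The proof occupies Appendices C–E, and its idea is as follows. Let $g_+$ and $g_-$ be the integrals of the positive and negative parts of $G$. Divide a region into cells a large constant number of bandwidths wide. In each cell, send the states to which the smoother at the center gives positive weight to that center. Send those with negative weight to the center of the next cell. The values $u_j$ at the centers then approximately satisfy the homogeneous equation $u_j=\gamma g_+u_j-\gamma g_-u_{j+1}$. Because $g_+-g_-=1$ and $g_++g_-=1/\gamma^*$, its solutions decay exactly when

$$q:=\frac{|1-\gamma g_+|}{\gamma g_-}<1,\qquad\text{that is, when }\ \gamma^*<\gamma<1. \tag{6}$$

A decaying solution gives $B_\lambda$ an exponentially small singular value, as happens for Toeplitz matrices with nonzero winding number (Reichel and Trefethen, 1992).

Three further steps are needed. These dynamics violate B3 as the cells shrink, and we repair this with rare jumps that equalize their moments. Sampling noise is far larger than the singular value, so we show that it is a local perturbation that preserves exponential decay. Finally, we produce *two* small singular values, which rules out lucky choices of $\lambda$.

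### 4.3 The Effect of the Second Regularizer

For comparison, we state what (2) achieves with the same space and data.

**Proposition 6** *Let B1–B3 hold and let $\lambda=n^{-2s/(2s+d)}$.*

*(i) For every $\gamma<1$, the choice $\lambda_Q=\lambda$ gives $\|\hat Q-T^\pi\hat Q\|_\nu^2=O_P(\lambda)$.*

*(ii) If $\gamma<\gamma^*$ and $Q^\pi\in C^s$, then $\|\hat Q-T^\pi\hat Q\|_\nu^2=O_P(\lambda\log n)$, uniformly over $0<\lambda_Q\le\lambda$.*

Part (i) is the rate of Theorem 11 of Farahmand et al. (2016). Their theorem concerns a bounded function class, so Appendix F includes a short proof for the unconstrained problem. On the process of Theorem 5, the second regularizer thus turns a diverging error into the minimax rate. Part (ii) says that below $\gamma^*$ it can be arbitrarily weak.

### 4.4 Comparison with Similar Statistical Guarantees

Duan et al. (2021) prove optimal bounds for regularized kernel LSTD, and Berthier et al. (2022) analyze nonparametric temporal difference learning. Both work with the stationary distribution, under which $\gamma P$ is an $L_2$ contraction. Theorem 5 shows that completeness and concentrability together cannot replace stationarity.

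In a finite-dimensional space closed under $P$, the population LSTD matrix is the feature covariance times the restriction of $I-\gamma P$ to that space. It is invertible whenever the covariance is. See Duan et al. (2020) and Amortila et al. (2026) for finite-sample guarantees. Theorem 5 therefore has no finite-dimensional counterpart.

The closest negative results are the following. Gordon (1995) proves that fitted value iteration converges with approximators that do not expand the supremum norm, and that an approximator that does expand it can make the iteration diverge on a suitable problem. The idea of routing states according to the signs of the weights goes back to that work. Kolter (2011) shows that off-policy fixed points can have arbitrarily large error, and Manek and Kolter (2022) show that ridge regularization need not help at any strength. These examples use a fixed approximator and do not impose completeness. Theorem 5 imposes it, concerns the fixed point itself, and holds on one problem as the sample size grows, down to the exact threshold.

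## 5. Conclusion and Future Work

We determined when the outer regularizer of REG-LSTD can be replaced by the fixed-point condition for Sobolev spaces under uniform sampling. This is always safe below $\gamma^*$ and can fail completely above it. Since $\gamma^*_{s,d}\to0$ as $d\to\infty$, every positive discount factor is above the threshold in high dimension.

Theorem 5 is an asymptotic worst-case result, and its constants, including $L_P$, are large. We have not settled the case $\gamma=\gamma^*$, or how the threshold moves when $L_P$ is bounded by a prescribed number. The behavior of (2) above the threshold for $0<\lambda_Q\ll\lambda$ is also open.

## Proofs and Auxiliary Results

Appendix A controls the smoother, and Appendix B proves Theorem 4. Appendix C constructs the process of Theorem 5, Appendix D finds the small singular values, and Appendix E completes the proof. Appendix F proves Proposition 6.

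The constants $c,C>0$ may change between occurrences and never depend on $n$ or $\lambda$. All $o(1)$ terms are deterministic and uniform over the bandwidths under consideration.

## Appendix A. The Equivalent Kernel

For $\eta\in\mathbb R^d$ small enough, $|1+((\xi+i\eta)\cdot(\xi+i\eta))^s|\ge\frac12(1+|\xi|^{2s})$ for all $\xi$. Shifting the contour in Definition 2 gives $|G(x)|\le Ce^{-8c_0|x|}$ for some $c_0>0$. Also, $G$ is uniformly continuous. Taking the geometric mean of these two bounds on increments gives $|G(x)-G(x')|\le\varpi(\epsilon)e^{-4c_0|x|}$ for $|x-x'|\le\epsilon\le1$, where $\varpi(\epsilon)\to0$ as $\epsilon\to0$.

On the torus, let $|x|$ denote the distance to the origin and put $w_b(x)=e^{-c_0|x|/b}$. Periodizing, and enlarging $\varpi$ by a constant factor, we get for $b\le1$

$$|G_b(x)|\le Cb^{-d}w_b(x)^3,\qquad |G_b(x)-G_b(x')|\le\varpi(\epsilon)\,b^{-d}w_b(x)^3\quad\text{if }|x-x'|\le\epsilon b. \tag{7}$$

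The Fourier coefficients of $G_b$ show that it is the reproducing kernel of $\nu(fg)+\lambda\langle f,g\rangle_J$. Hence

$$\|f\|_\infty\le Cb^{-d/2}\big(\|f\|_\nu+b^sJ(f)\big)\qquad(f\in W,\ b\le1). \tag{8}$$

The next lemma is a version of the equivalent kernel theorem (Silverman, 1984; Nychka, 1995).

**Lemma 7** *There is an event of high probability, depending only on $X_1,\dots,X_n$, on which the following hold for all $b\in[\underline b_n,1]$ and all $x,x'$:*

$$|\hat G(x,x')-G_b(x-x')|\le o(1)\,b^{-d}w_b(x-x'),\qquad \frac1n\sum_i|\hat G(x,X_i)|\le\frac1{\gamma^*}+o(1).$$

*In particular, $|\hat G(x,x')|\le Cb^{-d}w_b(x-x')$.*

**Proof** Partition the torus into congruent cubes of volume of order $(\log n)^2/n$. Their diameter is $o(b)$. By Bernstein's inequality, with high probability every cube $A$ satisfies $|\nu_n(A)/\nu(A)-1|\le(\log n)^{-1/4}$. On this event, every continuous $f$ satisfies

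$$|(\nu-\nu_n)f|\le\sum_A\nu(A)\big(2\operatorname{osc}_Af+o(1)\sup\nolimits_A|f|\big), \tag{9}$$

and $\int b^{-d}w_b(x-t)\,(\nu+\nu_n)(dt)\le C$.

Define $H(x,x')=\int G_b(x-t)G_b(t-x')\,(\nu-\nu_n)(dt)$. By (7), (9), and $w_b(x-t)w_b(t-x')\le w_b(x-x')$,

$$|H(x,x')|\le o(1)\,b^{-d}w_b(x-x')^2.$$

The two reproducing properties give $\hat G(x,x')=G_b(x-x')+\int G_b(x-t)\hat G(t,x')\,(\nu-\nu_n)(dt)$. Substituting this identity into itself yields

$$\hat G(x,x')-G_b(x-x')=H(x,x')+\int H(x,t)\hat G(t,x')\,(\nu-\nu_n)(dt).$$

Let $\Lambda=\sup_{x,x'}b^d|\hat G(x,x')|/w_b(x-x')$, which is finite. The right-hand side is at most $o(1)(1+\Lambda)b^{-d}w_b(x-x')$ in absolute value. Thus $\Lambda\le C+o(1)(1+\Lambda)$, so $\Lambda$ is bounded and the first claim follows.

The second claim follows from the first, from (9) applied to $|G_b(x-\cdot)|$, and from $\nu(|G_b|)\le\int|G|$. ∎

## Appendix B. Proof of Theorem 4

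Work on the event of Lemma 7. For large $n$, the map $\hat h_n$ is a supremum-norm contraction on continuous functions, with modulus at most $(1+\gamma/\gamma^*)/2$, and it takes values in $W$. It has a unique fixed point $Q$, and

$$\|Q-Q^\pi\|_\infty\le C\|\hat h_n(Q^\pi)-Q^\pi\|_\infty\le C\big(\|S_\lambda Q^\pi-Q^\pi\|_\infty+\|S_\lambda\zeta\|_\infty\big),$$

where $\zeta_i=R_i+\gamma Q^\pi(X_i')-Q^\pi(X_i)$.

**Bias.** The function $\tilde Q=G_b*Q^\pi$ satisfies $\lambda\langle\tilde Q,v\rangle_J=\nu((Q^\pi-\tilde Q)v)$ for all $v\in W$. Taking $v=\hat G(x,\cdot)$ gives

$$\tilde Q(x)-(S_\lambda\tilde Q)(x)=\nu\big((Q^\pi-\tilde Q)\hat G(x,\cdot)\big).$$

By Lemma 7, it follows that $\|S_\lambda Q^\pi-Q^\pi\|_\infty\le C\|Q^\pi-\tilde Q\|_\infty$.

Under B2, the Fourier expansion of $f=Q^\pi-\tilde Q$ gives $\|f\|_\nu^2+\lambda J^2(f)\le\lambda J^2(Q^\pi)$. Then (8) gives $\|f\|_\infty=O(b^{s-d/2})$. If $Q^\pi\in C^s$, Taylor's formula and the vanishing moments of $G$ give $\|f\|_\infty=O(b^s)$.

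**Noise.** Given the $X_i$, the $\zeta_i$ are independent, centered and bounded, and $n^{-2}\sum_i\hat G(x,X_i)^2\le C/(nb^d)$. By Hoeffding's inequality, with high probability $|S_\lambda\zeta|\le C\sqrt{\log n/(nb^d)}$ on a grid of polynomial size. By (1) and the embedding $W\subset C^{1/2}$, the Hölder constant of $S_\lambda\zeta$ is polynomial in $n$. A sufficiently fine polynomial grid therefore extends the bound to all of $\mathcal X$. ∎

## Appendix C. Construction of the Process

Let $\gamma^*<\gamma<1$, so that $s\ge2$. The construction has parameters $D\ge1$ and $\epsilon\in(0,1)$, which are fixed in Appendix D.

**Routing.** For $z\in\mathbb Z^d$, define the cell $K_z=Dz+[-D/2,D/2)^d$ and the successor

$$z^\dagger=z-e_1\ \text{ if }z_1\le0,\qquad z^\dagger=z+e_1\ \text{ if }z_1\ge1.$$

The map $z\mapsto z^\dagger$ is injective, and its range omits exactly the points with $z_1\in\{0,1\}$. For $x\in K_z$, set $\tau(x)=z$ if $G(x-Dz)\ge0$, and $\tau(x)=z^\dagger$ otherwise. The sets $U_z=\tau^{-1}(z)$ partition $\mathbb R^d$, and each $U_z-Dz$ is one of three bounded sets.

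Let $\varphi_\epsilon$ be a smooth probability density supported in the ball of radius $\epsilon$ about the origin. Put

$$p_z=\mathbb I_{U_z}*\varphi_\epsilon,\qquad a_0(x,u)=\sum_zp_z(x)\,\varphi_\epsilon(x+u-Dz).$$

Since $\sum_zp_z=1$, the function $a_0(x,\cdot)$ is a probability density for the increment $u$. With probability at least $p_{\tau(x)}(x)$, it moves $x$ to within $\epsilon$ of $D\tau(x)$.

**Equalizing the moments.** For multi-indices $1\le|\beta|<s$, let $\mu_\beta(x)=\int u^\beta a_0(x,u)\,du$. These functions and all their derivatives are bounded. Choose smooth functions $\psi_\beta$, supported in the unit ball, such that $\int u^{\beta'}\psi_\beta(u)\,du=\mathbb I_{\{\beta'=\beta\}}$ for all $0\le|\beta'|<s$. Let $\psi$ be a smooth, compactly supported probability density that is positive on the closed unit ball. Define

$$a(x,u)=(1-\epsilon)a_0(x,u)+M^{-d}\Big[\epsilon\,\psi(u/M)-(1-\epsilon)\sum_{1\le|\beta|<s}M^{-|\beta|}\mu_\beta(x)\psi_\beta(u/M)\Big].$$

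Take $M$ large enough that the bracket is nonnegative. Then $a(x,\cdot)$ is a probability density and $a\ge(1-\epsilon)a_0$. The function $a$ has bounded derivatives of all orders and vanishes for $|u|>\bar M$, for some $\bar M\ge1$. By construction,

$$\int u^\beta a(x,u)\,du\quad\text{does not depend on }x\qquad(|\beta|<s). \tag{10}$$

**One copy at each scale.** For $k\ge k_0$, let $b_k=(1+\epsilon)^{-k}$ and $\ell_k=b_k^{1/s}\ge\sqrt{b_k}$. Take $k_0$ large enough that $\bar Mb_k\le\ell_k$ and that disjoint open balls $O_k$, with centers $x_k$ and radii $3\ell_k$, fit in the slab where the first coordinate lies in $(0,1/4)$.

Let $\chi$ be smooth with $0\le\chi\le1$, equal to one on the unit ball, and supported in the open ball of radius two. Put $\chi_k(x)=\chi((x-x_k)/\ell_k)$ and

$$(A_kf)(x)=\int a\Big(\frac{x-x_k}{b_k},u\Big)f(x+b_ku)\,du,\qquad Pf=f+\sum_{k\ge k_0}\chi_k\,(A_kf-f).$$

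This is a Markov kernel. A state in $O_k$ stays in $O_k$ and moves by at most $\bar Mb_k$. All other states stay where they are.

**Rewards.** Let $r$ be a nonzero smooth function with $|r|\le1/2$, supported where the first coordinate lies in $(1/4,1/2)$. Let $R_i=r(X_i)+\xi_i$, where $\xi_i$ is uniform on $[-1/2,1/2]$ and independent of $(X_i,X_i')$.

**Lemma 8** *This process satisfies B1–B4, and $Q^\pi=r/(1-\gamma)$.*

**Proof** We have $|R_i|\le1$ and $Pr=r$, which give B1, B2 and the formula for $Q^\pi$.

For B3, let $f$ be smooth, let $|\beta|\le s$, and write $\bar x=(x-x_k)/b_k$. By Leibniz's rule, $\partial^\beta(A_kf-f)(x)$ equals

$$\int a(\bar x,u)\big[\partial^\beta f(x+b_ku)-\partial^\beta f(x)\big]du+\sum_{0\ne\beta'\le\beta}\binom\beta{\beta'}b_k^{-|\beta'|}\int(\partial_x^{\beta'}a)(\bar x,u)\,\partial^{\beta-\beta'}f(x+b_ku)\,du.$$

By (10), $(\partial_x^{\beta'}a)(\bar x,\cdot)$ annihilates polynomials of degree less than $s$. Expand $\partial^{\beta-\beta'}f$ by Taylor's formula with a remainder of order $s-|\beta|+|\beta'|\le s$. Each term of the sum is then bounded by

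$$Cb_k^{s-|\beta|}\int_{|u|\le\bar M}\int_0^1|\nabla^sf(x+tb_ku)|\,dt\,du.$$

When $|\beta|<s$, apply the first-order Taylor formula to the first integral as well. Minkowski's inequality gives

$$\|\partial^\beta(A_kf-f)\|_{L_2(\operatorname{supp}\chi_k)}\le C\,b_k^{\min(1,\,s-|\beta|)}\|f\|_{W^{s,2}(O_k)}.$$

The derivatives of $\chi_k$ of order at most $s$ are bounded by $C\ell_k^{-s}=C/b_k$. Another application of Leibniz's rule gives

$$\|\chi_k(A_kf-f)\|_W\le C\|f\|_{W^{s,2}(O_k)},$$

with $C$ independent of $k$. The balls are disjoint, so $\|Pf\|_W\le C\|f\|_W$, and this extends to all of $W$ by density. Since $P1=1$, Poincaré's inequality gives $J(Pf)\le L_PJ(f)$. This is B3, with $L_R=J(r)$.

For B4, let $\varrho_t$ be the density of $\nu P^t$. It equals one outside the balls. Let $x\in O_k$. A trajectory that can jump to $x$ at time $t+1$ must have started within $(t+1)\bar Mb_k$ of $x$, and the jump density is at most $Cb_k^{-d}$. Hence $\varrho_{t+1}(x)\le\varrho_t(x)+C(t+1)^d$. Summing over $t$ gives B4. ∎

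## Appendix D. Two Exponentially Small Singular Values

**Lemma 9** *The parameters $D$ and $\epsilon$ can be chosen so that the following holds on an event of high probability that depends only on $(X_i,X_i')_{i\le n}$. For every $b\in[\underline b_n,\bar b_n]$, with $k$ defined by $b_k\le b<b_{k-1}$, the matrix $B_\lambda$ has at least two singular values not exceeding*

$$\sigma_k=C\sqrt n\,\exp\big(-c\,b_k^{-1/2}\big).$$

**Proof** Write $\bar X_i=(X_i-x_k)/b_k$ for samples in $O_k$, and say that sample $i$ is in cell $z$ if $\bar X_i\in K_z$. Let $c_z=x_k+b_kDz$, and put

$$m=\Big\lfloor\frac{b_k^{-1/2}}{4\sqrt d\,D}\Big\rfloor,\qquad Z=\{z:|z|_\infty\le m\},\qquad Z^+=Z\cup Z^\dagger.$$

For large $n$, we have $\chi_k=1$ on all the rescaled cells indexed by $Z^+$. The set $Z^+$ is the disjoint union of $Z^\dagger$ and $Z^0=\{z\in Z:z_1\in\{0,1\}\}$. Let $\mathcal I$ be the set of samples in the cells of $Z$.

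In Steps 1–3, constants denoted by $C$ depend only on $s$ and $d$.

**Step 1: The event.** Call $i\in\mathcal I$ *stray* if $|X_i'-c_{\tau(\bar X_i)}|>\epsilon b_k$. Given $\bar X_i=x$, this has probability at most $\epsilon+1-p_{\tau(x)}(x)$. So the expected number of stray samples in a cell is at most $\kappa(\epsilon)\,nb_k^d$, where

$$\kappa(\epsilon)=\epsilon D^d+2\sup_z\|p_z-\mathbb I_{U_z}\|_{L_1}.$$

For fixed $D$, $\kappa(\epsilon)\to0$ as $\epsilon\to0$.

There are $O(n)$ relevant pairs $(k,z)$, and $nb_k^d\ge2^{-d}(\log n)^3$. By Bernstein's inequality, with high probability each such cell contains at most $2D^dnb_k^d$ samples, contains at most $2\kappa(\epsilon)nb_k^d$ stray samples, and satisfies

$$\frac1{nb_k^d}\sum_{i\text{ in cell }z}G_\pm(\bar X_i-Dz)=\int_{K_0}G_\pm+o(1). \tag{11}$$

Here $G_\pm$ are the positive and negative parts of $G$. We work on the intersection of this event with that of Lemma 7.

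**Step 2: Weighted norms.** Let $0<\theta\le\min(c_0/8,1/\bar M)$. Define

$$\omega_z=e^{\theta|z|_\infty},\qquad \Omega(x)=\exp\big(\theta|x-x_k|_\infty/(Db_k)\big),$$

so that $\Omega(c_z)=\omega_z$. For vectors $u$ indexed by cells, and for $y\in\mathbb R^{\mathcal I}$ extended by zero to $\mathbb R^n$, put

$$\|u\|_\omega=\max_z\omega_z|u_z|,\qquad \|y\|_Y=\max_{z\in Z}\frac{\omega_z}{nb_k^d}\sum_{i\text{ in cell }z}|y_i|.$$

Since $b_k\le b\le2b_k$, Lemma 7 gives $|\hat G(x,x')|\le Cb_k^{-d}e^{-c_0|x-x'|/(2b_k)}$. Also, $\Omega(x)/\Omega(x')\le e^{c_0|x-x'|/(8b_k)}$. Summing (1) over the cells, we obtain for every $x\in\mathcal X$

$$\Omega(x)\,|(S_\lambda y)(x)|\le C\|y\|_Y. \tag{12}$$

The same computation with the increment bound in (7) gives

$$\Omega(x)\,|(S_\lambda y)(x)-(S_\lambda y)(x')|\le\big(C\varpi(\epsilon)+o(1)\big)\|y\|_Y\qquad\text{if }|x-x'|\le\epsilon b_k. \tag{13}$$

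**Step 3: Reduction to the cell centers.** Define linear maps $E:\mathbb R^{Z^+}\to\mathbb R^{\mathcal I}$, $V:\mathbb R^{\mathcal I}\to\mathbb R^{Z^+}$ and $N:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ by

$$(Eu)_i=u_{\tau(\bar X_i)},\qquad (Vy)_z=\gamma(S_\lambda y)(c_z),\qquad (Ny)_i=\gamma(S_\lambda y)(X_i')-(EVy)_i.$$

Then $B_\lambda y=(I-N)y-EVy$ on $\mathcal I$. In the norms of Step 2, $\|E\|\le CD^d$ and $\|V\|\le C$.

If sample $i$ is in cell $z$, both $\Omega(X_i')$ and $\Omega(c_{\tau(\bar X_i)})$ are at least $e^{-2}\omega_z$, because $\theta\bar M\le1$. Apply (12) to the stray samples and (13) to the others. The counts of Step 1 give

$$\|N\|\le C\big(\kappa(\epsilon)+D^d\varpi(\epsilon)\big)+o(1). \tag{14}$$

Next, for $z\in Z$, consider

$$(VEu)_z=\frac\gamma n\sum_{i\in\mathcal I}\hat G(c_z,X_i)\,u_{\tau(\bar X_i)}.$$

A cell $z'\ne z$ lies at distance at least $Db_k|z'-z|_\infty/2$ from $c_z$. It therefore contributes at most $CD^de^{-c_0D|z'-z|_\infty/8}\|u\|_\omega/\omega_z$. Together, these cells contribute at most $CD^de^{-c_0D/8}\|u\|_\omega/\omega_z$.

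For a sample in cell $z$, Lemma 7 and $b\le\bar b_n\to0$ give

$$\big|b_k^d\,\hat G(c_z,X_i)-G(\bar X_i-Dz)\big|\le\varpi'(\epsilon)+o(1),$$

where $\varpi'(\epsilon)=\sup_{1\le t\le1+\epsilon}\|t^{-d}G(\cdot/t)-G\|_\infty$ tends to zero with $\epsilon$. By (11) and the definition of $\tau$,

$$\omega_z\big|(VEu)_z-\gamma g_+u_z+\gamma g_-u_{z^\dagger}\big|\le C\Big(D^de^{-c_0D/8}+\int_{\mathbb R^d\setminus K_0}|G|+D^d\varpi'(\epsilon)+o(1)\Big)\|u\|_\omega. \tag{15}$$

When $\|N\|\le1/2$, associate to $u\in\mathbb R^{Z^+}$ the vector $y=(I-N)^{-1}Eu$. Then

$$B_\lambda y=E(u-Vy)\ \text{ on }\mathcal I,\qquad (Vy)_z=\gamma g_+u_z-\gamma g_-u_{z^\dagger}+(Fu)_z\quad(z\in Z), \tag{16}$$

where the second identity defines the linear map $F$. Since $\|Vy-VEu\|_\omega\le CD^d\|N\|\,\|u\|_\omega$, the bounds (14) and (15) control $\|F\|$.

Recall $q<1$ from (6). Choose first $D$ large and then $\epsilon$ small, so that for all large $n$

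$$\|N\|\le\frac12,\qquad q+\frac{\|F\|}{\gamma g_-}\le\frac{1+q}2.$$

These choices do not depend on $\bar M$ or on the admissible $\theta$. They fix the process, and hence $\bar M$. Finally, choose an admissible $\theta$ with $e^\theta(1+q)/2<1$.

**Step 4: Decaying solutions.** Define $\Gamma:\mathbb R^{Z^+}\to\mathbb R^{Z^+}$ by $\Gamma u=0$ on $Z^0$ and

$$(\Gamma u)_{z^\dagger}=\frac{(\gamma g_+-1)u_z+(Fu)_z}{\gamma g_-}\qquad(z\in Z).$$

Since $\omega_{z^\dagger}\le e^\theta\omega_z$, we have $\|\Gamma\|\le e^\theta(1+q)/2<1$.

Let $u^0$ be supported on $\{0,e_1\}\subset Z^0$. Put $u=(I-\Gamma)^{-1}u^0$ and $y=(I-N)^{-1}Eu$. Then $\|u\|_\omega+\|y\|_Y\le C\|u^0\|_\infty$, and $u=u^0$ on $Z^0$. By (16), $u=Vy$ on $Z$.

The points of $Z^+\setminus Z$ have $|z|_\infty=m+1$. So (16) gives

$$|(B_\lambda y)_i|\le Ce^{-\theta m}\|u^0\|_\infty\qquad(i\in\mathcal I).$$

For $i\notin\mathcal I$, we have $(B_\lambda y)_i=-\gamma(S_\lambda y)(X_i')$. Jumps within $O_k$ have length at most $\bar Mb_k$, and no jump enters $O_k$ from outside. Hence $\Omega(X_i')\ge e^{\theta m-1}$, and (12) gives the same bound for these $i$.

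Finally, $u^0=Vy$ on $Z^0$, so Lemma 7 gives $\|u^0\|_\infty\le C\|y\|_\infty$. The vectors $y$ therefore form a two-dimensional subspace, on which $\|B_\lambda y\|_2\le C\sqrt n\,e^{-\theta m}\|y\|_2$. The min-max characterization of singular values completes the proof. ∎

## Appendix E. Proof of Theorem 5

We use the process of Appendix C with the parameters of Lemma 9. By Lemma 8 and (5), lower bounds on $\|Q-Q^\pi\|_\nu$ transfer to the Bellman error.

Let $Q\in\mathrm{Fix}_\lambda$ and $\tilde b=\min(b,1)$. By (1), $J(Q)\le\tilde b^{-s}(1+\|Q\|_\infty)$. Apply (8) with a small constant multiple of $\tilde b^{2s}$ as the bandwidth. Since $s-d/2\ge1/2$, the term containing $J(Q)$ is at most $(1+\|Q\|_\infty)/2$, and we obtain

$$\|Q\|_\infty\le1+C\tilde b^{-sd}\|Q\|_\nu. \tag{17}$$

**Case 1: $\underline b_n\le b\le\bar b_n$.** Condition on $(X_i,X_i')_{i\le n}$ in the event of Lemma 9. The vector $R$ is then uniform on a unit cube.

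For two coefficients $\lambda,\lambda'$ in this range, subtracting the normal equations of the smoother gives

$$\langle S_\lambda y-S_{\lambda'}y,v\rangle_*=(\lambda'-\lambda)\langle S_{\lambda'}y,v\rangle_J.$$

By (1), $\|S_\lambda y-S_{\lambda'}y\|_*\le|\lambda-\lambda'|\,\|y\|_\infty/\sqrt{\lambda\lambda'}$. Since $\hat G(x,x)\le Cb^{-d}$, it follows that $\|B_\lambda-B_{\lambda'}\|\le n^C|\lambda-\lambda'|$ in the Euclidean operator norm.

Fix $k$, and put $T_k=\exp(2b_k^{-1/3})$. Cover the coefficients of this range with $b_k\le b<b_{k-1}$ by a $\sigma_k$-net of at most $2/\sigma_k$ such coefficients. For each net point $\lambda'$, Lemma 9 provides a $2\times n$ matrix $\Pi_{\lambda'}$ with orthonormal rows and $\|\Pi_{\lambda'}B_{\lambda'}\|\le\sigma_k$. This matrix does not depend on $R$.

Suppose that $B_\lambda y=R$ and $\|y\|_2\le T_k$ for one of the covered coefficients. Then, at the nearest net point,

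$$\|\Pi_{\lambda'}R\|_2\le n^C\sigma_kT_k. \tag{18}$$

By the Cauchy–Binet formula, some $2\times2$ minor of $\Pi_{\lambda'}$ has absolute value at least $1/n$. Conditioning on the other coordinates of $R$ shows that $\Pi_{\lambda'}R$ has density at most $n$. So (18) has probability at most $n^C\sigma_k^2T_k^2$. The union over the net has probability at most

$$n^C\sigma_kT_k^2\le n^C\exp\big(-cb_k^{-1/2}+4b_k^{-1/3}\big).$$

Here $b_k^{-1/2}\ge(\log n)^2$, and there are $O(\log n)$ values of $k$, so the total probability tends to zero.

With high probability, therefore, every fixed point in this range has

$$\sqrt n\,(1+\|Q\|_\infty)\ge\|y\|_2>\exp(2b^{-1/3}).$$

The quantity $\exp(b^{-1/3})$ exceeds every fixed power of $n$. By (17) and (5), $\|Q-T^\pi Q\|_\nu\ge\exp(b^{-1/3})$ for large $n$.

**Case 2: $b>\bar b_n$.** Let $f=Q-Q^\pi$. We may assume $\|f\|_\nu\le1$. Then (17) and the bound on $J(Q)$ give $\|rf\|_W\le(\log n)^C$. Take $v=r$ in (3). Since $X_i'=X_i$ on the support of $r$,

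$$\frac{\lambda J^2(r)}{1-\gamma}=\frac1n\sum_ir(X_i)\xi_i-(1-\gamma)\,\nu_n(rf)-\lambda\,\nu\big(f\,(-\Delta)^sr\big).$$

The first term on the right has second moment $O(1/n)$. So does $\sup_{\|g\|_W\le1}|(\nu_n-\nu)g|$, which is the norm of an average of bounded, centered, independent elements of a Hilbert space. Thus, with high probability and for all these $\lambda$,

$$c\lambda\le C(1+\lambda)\|f\|_\nu+n^{-1/4}.$$

Since $\lambda>(\log n)^{-8s}$, this gives $\|f\|_\nu\ge c(\log n)^{-8s}$.

**Case 3: $b<\underline b_n$.** Here the estimate fits the noise. We argue locally, in the spirit of lower bounds for kernel interpolation (Rakhlin and Zhai, 2019).

Put $\rho=n^{-1/d}$. Call sample $i$ *isolated* if the first coordinate of $X_i$ lies in $(0.6,0.9)$, $|R_i|\ge1/4$, and no other $X_j$ lies within $2\rho$ of $X_i$. The expected number of isolated samples is at least $cn$. By a packing argument, changing one sample changes this number by at most a constant. By McDiarmid's inequality, with high probability there are at least $cn$ isolated samples. The balls $O_i'$ of radius $\rho$ around them are disjoint, $Q^\pi=0$ on these balls, and $X_i'=X_i$.

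Let $v_1$ be smooth, supported in the unit ball, and equal to one near the origin. Taking $v=v_1((\cdot-X_i)/\rho)$ in (3) and integrating by parts gives

$$|(1-\gamma)Q(X_i)-R_i|\le C(b/\rho)^{2s}\sqrt n\,\|Q\|_{L_2(O_i')}.$$

Let $v_0$ be $v_1$ times the fundamental solution of $(-\Delta)^s$, which is a multiple of $|u|^{2s-d}$ or of $|u|^{2s-d}\log|u|$. Then $v_0\in W^{s,2}$ and $v_0(0)=0$. Also, $(-\Delta)^sv_0=\delta_0-\psi_0$, with $\psi_0$ smooth and supported in the unit ball. Taking $v=v_0((\cdot-X_i)/\rho)$ in (3) gives

$$|Q(X_i)|=\Big|\int Q(X_i+\rho u)\,\psi_0(u)\,du\Big|\le C\sqrt n\,\|Q\|_{L_2(O_i')}.$$

Since $|R_i|\ge1/4$ and $(b/\rho)^{2s}\le(\log n)^{6s/d}$, the last two inequalities imply $\|Q\|^2_{L_2(O_i')}\ge c\,n^{-1}(\log n)^{-12s/d}$. Summing over the isolated samples gives $\|Q-Q^\pi\|_\nu\ge c(\log n)^{-6s/d}$.

The three cases together prove the theorem. ∎

## Appendix F. Proof of Proposition 6

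Work on the event of Lemma 7, and note that $\lambda=1/(nb^d)$. For $Q\in W$,

$$\hat h_n(Q)-T^\pi Q=(S_\lambda-I)T^\pi Q+S_\lambda\big(R_i-r(X_i)\big)_i+\gamma S_\lambda\big(Q(X_i')-PQ(X_i)\big)_i.$$

The identity $\langle f-S_\lambda f,v\rangle_*=\lambda\langle f,v\rangle_J$ bounds the $\|\cdot\|_*$-norm of the first term by $\sqrt\lambda\,J(T^\pi Q)$.

Given the $X_i$, the functionals $Q\mapsto Q(X_i')-PQ(X_i)$ are independent, centered and bounded on the Hilbert space $(W/\mathbb R,J)$. As an operator from this space to $(W,\|\cdot\|_*)$, the third term therefore has expected squared Hilbert–Schmidt norm at most $Cn^{-2}\sum_i\hat G(X_i,X_i)\le C\lambda$. The expected squared norm of the second term obeys the same bound. With B3, uniformly in $Q$,

$$\|\hat h_n(Q)-T^\pi Q\|_*\le O_P(\sqrt\lambda)\,\big(1+J(Q)\big). \tag{19}$$

By Lemma 7 and Schur's test, the integral operator with kernel $\hat G$ has norm at most $C$ on $L_2(\nu)$. Hence $\|\cdot\|_\nu\le C\|\cdot\|_*$ on $W$. Combining this with (19) and B3 gives

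$$\|Q-T^\pi Q\|_\nu\le C\|Q-\hat h_n(Q)\|_n+O_P(\sqrt\lambda)\,\big(1+J(Q)\big). \tag{20}$$

For (i), compare $\hat Q$ with $Q^\pi$ in (2). By (19), $\|\hat Q-\hat h_n(\hat Q)\|_n^2+\lambda J^2(\hat Q)=O_P(\lambda)$, and (20) gives the claim.

For (ii), let $Q_0$ be the fixed point of Theorem 4. By (1) and (19),

$$J(Q_0)\le J\big(\hat h_n(Q^\pi)\big)+\lambda^{-1/2}\|Q_0-Q^\pi\|_\infty=O_P\big(\sqrt{\log n}\big).$$

Comparing $\hat Q$ with $Q_0$ in (2) gives $J(\hat Q)\le J(Q_0)$ and $\|\hat Q-\hat h_n(\hat Q)\|_n\le\sqrt\lambda\,J(Q_0)$ for every $0<\lambda_Q\le\lambda$. Apply (20) again. ∎
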